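# The maximum cut separator problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cut separator of a graph with two nonadjacent terminals is the set $\delta(C)$ of edges leaving a node set $C$ that avoids the terminals and meets every path between them. For nonnegative weights, Ben-Ameur and Didi Biha showed that a lightest cut separator can be found in polynomial time. We ask how well a heaviest one can be approximated. The threshold is $\alpha/2\approx0.439$, where $\alpha$ is the Goemans–Williamson constant. A randomized polynomial time algorithm achieves every smaller ratio. By a reduction that relies on the recent Unique Games Theorem, every larger ratio is NP-hard, even for unit weights. If the terminals are at distance at least $d\ge3$ once their common neighbours are deleted, the threshold becomes $\alpha(d-2)/(d-1)$. We determine it for every fixed $d$ and every fixed number $k$ of terminals; with no distance restriction it is $\alpha/k$. Independently of unique games, we show that the two-terminal problem on planar graphs is NP-hard, has an approximation scheme, and has a polytope with no compact linear formulation.

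**Keywords:** Cut Separator, Maximum Cut, Approximation Threshold, Unique Games, Extended Formulations

## 1 Introduction

Consider an undirected graph $G=(V,E)$, nonnegative rational weights $c_e$ on its edges, and a set $T$ of $k\ge2$ pairwise nonadjacent nodes, called terminals. A set $C\subseteq V\setminus T$ is a *separator* if no component of $G-C$ contains two terminals. The set $\delta(C)$ of edges between $C$ and $V\setminus C$ is then a *cut separator*. The maximum cut separator problem asks for a cut separator of largest weight, and we write $\mathrm{opt}(G)$ for that weight.

Cut separators were introduced for $T=\{a,b\}$ by Ben-Ameur and Didi Biha [4, 5]. They solved the minimization problem by one flow computation and described the dominant of the polytope

$$Q_{ab}(G)=\mathrm{conv}\{z^F: F\text{ is a cut separator}\},$$

where $z^F$ is the incidence vector of $F$. They also noted that maximization is as hard as the maximum cut problem, and suggested semidefinite relaxations for it. Our question is whether the duty to separate the terminals makes it strictly harder than maximum cut, and by how much.

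We say that a maximization problem has *threshold* $\beta$ if the following hold for every $\varepsilon>0$. A randomized polynomial time algorithm finds a solution of expected weight at least $(\beta-\varepsilon)\,\mathrm{opt}$, and approximation within $\beta+\varepsilon$ is NP-hard. The threshold of maximum cut is

$$\alpha=\min_{0<\rho<1}\frac{\sigma(\rho)}{(1+\rho)/2}\approx0.878,\qquad\text{where }\ \sigma(\rho)=\frac{\arccos(-\rho)}{\pi}.\tag{1.1}$$

The algorithm is due to Goemans and Williamson [10]. The hardness was derived in [15, 21] from Khot's Unique Games Conjecture [14], which is proved in a recent preprint [22]. The hardness results of Section 3 also rest on [22]. Without it, they hold under the conjecture.

Several constrained versions of maximum cut have been studied. When $C$ must be connected, Hajiaghayi et al. [13] give an $\Omega(1/\log|V|)$-approximation for unit weights, as well as NP-hardness and an approximation scheme for planar graphs. Koutecký et al. [18] give a $1/2$-approximation under any monadic second-order constraint on a graph of bounded treewidth. For cut separators in general graphs, we know of no earlier guarantee, and of no hardness beyond that inherited from maximum cut.

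The answer depends on how far apart the terminals are. Let $Z$ be the set of nodes adjacent to at least two terminals. Every separator contains $Z$. Let $d(G)\ge3$ be the least number of edges on a path between two terminals in $G-Z$, with $d(G)=\infty$ if there is no such path. Put

$$\tau_{k,d}=\begin{cases}\dfrac{2(k-1)}{k(d-1)}&\text{if $d$ is odd,}\\[3mm]\dfrac{2(k-1)}{kd-2}&\text{if $d$ is even.}\end{cases}\tag{1.2}$$

We will prove that, for fixed $k\ge2$ and $d\ge3$, the instances with $k$ terminals and $d(G)\ge d$ have threshold exactly $\alpha(1-\tau_{k,d})$. Some values follow.

| | all graphs | $d(G)\ge4$ | $d(G)\ge d$ |
|---|---|---|---|
| two terminals | $\alpha/2$ | $2\alpha/3$ | $\alpha(d-2)/(d-1)$ |
| $k$ terminals | $\alpha/k$ | $\alpha k/(2k-1)$ | $\alpha(1-\tau_{k,d})$ |

If only the terminal pairs forming a fixed graph $D$ must be separated, the threshold is $\alpha$ divided by the achromatic number of $D$.

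The two problems also differ on planar graphs. There, maximum cut is solvable in polynomial time [12] and the cut polytope has a compact formulation [3]. We will show that the maximum cut separator problem is NP-hard there, and that $Q_{ab}(G)$ has no such formulation.

For a vector $w$ and a set $S$, we write $w(S)=\sum_{s\in S}w_s$. We write $[R]$ for $\{1,\dots,R\}$.

Section 2 gives the algorithm, and Section 3 proves that its ratio is best possible. Section 4 treats planar graphs and other minor-closed classes. Section 5 lists some remaining questions.

## 2 An approximation algorithm for the maximum cut separator problem

The algorithm first finds a heavy cut, ignoring most of the separation requirement. It then repairs the cut by adding a random separator. We describe the available repairs by a small graph.

A *pattern* is a connected graph $H$ on a node set $T\cup W$, with $W\cap T=\emptyset$, in which any two terminals are at distance at least 3. An instance $G$ *has pattern $H$* if it comes with a map $\varphi:V\setminus Z\to T\cup W$ such that:

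- $\varphi$ fixes the terminals and sends all other nodes into $W$;
- the ends of each edge of $G-Z$ are sent to equal or adjacent nodes.

Define

$$\tau(H)=\min_{\lambda}\ \max_{h\in W}\ \Pr_{S\sim\lambda}[h\in S]=\max_{w}\ \min_{S}\ w(S).\tag{2.1}$$

Here $S$ ranges over the separators of $H$, $\lambda$ over probability distributions on them, and $w$ over probability vectors on $W$. The two expressions agree by linear programming duality, and both optima are attained at rational points.

**Proposition 2.1** *Let $G$ have pattern $H$, let $Z\subseteq C_0\subseteq V\setminus T$, and draw $S$ from an optimal $\lambda$ in (2.1). Then $C=C_0\cup\varphi^{-1}(S)$ is a separator of $G$, and each edge of $\delta(C_0)$ lies in $\delta(C)$ with probability at least $1-\tau(H)$.*

**Proof:** A path between two terminals in $G-C$ avoids $Z$. So $\varphi$ would turn it into a walk between the same terminals in $H-S$, which is impossible. An edge of $\delta(C_0)$ has exactly one end $v$ outside $C_0$, and it is lost only if $\varphi(v)\in S$. ∎

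To find $C_0$, we use the following relaxation in unit vectors $y_0$ and $y_v$, $v\in V$:

$$(SDP)\quad\begin{cases}\max&\sum_{uv\in E}c_{uv}\,\dfrac{1-\langle y_u,y_v\rangle}{2}\\ \text{s.t.}&y_v=y_0\quad\ \ \ \forall v\in T\\&y_v=-y_0\quad\forall v\in Z.\end{cases}$$

**Proposition 2.2** *Fix a pattern $H$ and $\varepsilon>0$. On instances with pattern $H$, a cut separator of expected weight at least $(\alpha(1-\tau(H))-\varepsilon)\,\mathrm{opt}(G)$ can be found in polynomial time.*

**Proof:** A separator $C$ gives a solution of $SDP$ of value $c(\delta(C))$: put $y_v=-y_0$ on $C$ and $y_v=y_0$ elsewhere. Solve $SDP$ to sufficient precision and draw a random hyperplane through the origin. Let $C_0$ consist of the nodes whose vectors it separates from $y_0$. Then $Z\subseteq C_0\subseteq V\setminus T$. By [10], each edge $uv$ lies in $\delta(C_0)$ with probability at least $\alpha(1-\langle y_u,y_v\rangle)/2$. Now apply Proposition 2.1. ∎

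A bound on $d(G)$ is expressed by one pattern. Let $m=\lfloor(d-1)/2\rfloor$. The graph $H_{k,d}$ has a path $t,(t,1),\dots,(t,m)$ for each terminal $t$. We call its $m$ nonterminal nodes the *leg* of $t$. A further node $o$ is adjacent to all the nodes $(t,m)$. If $d$ is odd, the nodes $(t,m)$ are also pairwise adjacent. In both cases any two terminals are at distance $d$.

The separators used below grow balls around all terminals but one, as is usual for node multiway cuts [9].

**Proposition 2.3** *An instance with $k$ terminals admits a map $\varphi$ for the pattern $H_{k,d}$ if and only if $d(G)\ge d$. Such a map can be found in polynomial time. Moreover, $\tau(H_{k,d})=\tau_{k,d}$.*

**Proof:** The map $\varphi$ cannot increase distances, so the condition is necessary.

Suppose that $d(G)\ge d$. Since $2m<d$, each node of $G-Z$ is within distance $m$ of at most one terminal. Send a node at distance $r\in[m]$ from $t$ to $(t,r)$, and send the remaining nonterminals to $o$. An edge with an end at distance less than $m$ from $t$ is sent to a node or an edge of the path of $t$. Every other edge has both ends sent into $\{o\}\cup\{(t,m):t\in T\}$. If these ends are sent to $(t,m)$ and $(t',m)$ with $t\ne t'$, then $d\le2m+1$. So $d$ is odd, and the two images are adjacent.

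To compute $\tau$, consider the $km$ separators $\{(t,r):t\ne t_0\}$, where $t_0\in T$ and $r\in[m]$. Each leg node lies in $k-1$ of them.

If $d$ is odd, a uniform choice among them gives $\tau\le(k-1)/(km)$. Every separator meets at least $k-1$ legs, so uniform weights on the leg nodes give equality.

If $d$ is even, add $k-1$ copies of the separator $\{o\}$ to the list. A uniform choice gives $\tau\le(k-1)/(km+k-1)$. Every separator contains $o$ or meets at least $k-1$ legs. So weights proportional to $k-1$ on $o$ and to $1$ on each leg node give equality.

These are the two values in (1.2). ∎

## 3 Tightness of the approximation ratio

Fix a pattern $H$, put $\tau=\tau(H)$, and let $w$ be a rational optimal vector in (2.1). Also fix rationals $\rho\in(0,1)$ and $\eta\in(0,1/4)$.

We replace each $h\in W$ by a block of total weight at most $w_h$, which is a hard maximum cut instance in the style of [15]. If adjacent blocks were joined completely, every separator would contain whole blocks of total share at least $\tau$. But that loss would affect the optimum too. We therefore join the blocks more sparsely, by disjointness edges of the kind used for vertex cover in [16]. A good labeling of the unique game then gives a separator that covers all joining edges at almost no loss. If there is no good labeling, the joins behave locally as if they were complete.

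Replacing the nodes of a small instance by long codes is an idea used in [19]. Layer-by-layer arguments for path deletion problems appear in [20, 24].

We need two external results. The first concerns unique games. A *unique game* has two node sets $X,Y$ and a probability distribution on constraints $e=(u,v,\pi)$, where $u\in X$, $v\in Y$ and $\pi$ is a permutation of $[R]$. Constraints and nodes of probability zero are discarded. A labeling $\ell:X\cup Y\to[R]$ satisfies $e$ if $\ell(v)=\pi(\ell(u))$. The *value* of the game is the largest probability with which a labeling satisfies a random constraint.

**Unique Games Theorem** ([22, Theorem 1.1]) *For every $\varepsilon\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish unique games with $R$ labels and value at least $1-\varepsilon$ from those with value at most $\varepsilon$.*

Call $v\in Y$ *perfect* for a labeling if all constraints at $v$ are satisfied. The following strong form is due to Khot and Regev [16]. We include the short argument for the weighted version that we use.

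**Proposition 3.1** *For every $\gamma\in(0,1)$ there is an $R$ such that it is NP-hard to distinguish the following unique games with $R$ labels.*

- *YES: for some labeling, the $Y$-node of a random constraint is perfect with probability at least $1-\gamma$.*
- *NO: the value is at most $\gamma$.*

**Proof:** Take an integer $s\ge2/\gamma$, and start from the theorem with $\varepsilon=\gamma/(2s^2)$. Draw $v$ from its marginal distribution, and then draw $s$ independent constraints at $v$. Make this tuple a new $Y$-node, carrying a copy of each of its $s$ constraints. A random constraint of the new game is a uniformly chosen one of these $s$ copies.

If the old value is at least $1-\varepsilon$, give each tuple the label of its node $v$. A random tuple is then perfect with probability at least $1-s\varepsilon\ge1-\gamma$.

Suppose the old value is at most $\varepsilon$, and fix labels on $X$. Each constraint at $v$ proposes one label for $v$. Two independent constraints at a random $v$ propose the same label with probability at most $\varepsilon$, since otherwise the most frequent proposals would form a labeling of value more than $\varepsilon$. So the $s$ proposals of a tuple are distinct except with probability $s^2\varepsilon$. The new value is therefore at most $1/s+s^2\varepsilon\le\gamma$. ∎

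The second result concerns functions on $\Omega^R$, where $\Omega$ is a finite set with the uniform measure. Take an orthonormal basis of $\mathbb R^\Omega$ containing the constant 1, and expand $f:\Omega^R\to\mathbb R$ in the product basis. The influence $I_i^{\le L}(f)$ is the sum of the squared coefficients of the basis functions that depend on coordinate $i$ and on at most $L$ coordinates in all. It is a convex function of $f$. If $f$ takes values in $[0,1]$, then each influence is at most 1 and $\sum_iI_i^{\le L}(f)\le L$.

For a symmetric stochastic matrix $K$ on $\Omega$, a *$K$-pair* is a random $(x,y)$ in which $x\in\Omega^R$ is uniform and each $y_i$ is drawn independently from $K(x_i,\cdot)$. We write $\langle f,g\rangle_K=\mathbb E[f(x)g(y)]$.

Let $\Phi$ be the standard normal distribution function. For $0\le r<1$, let $N_1,N_2$ be standard normal variables with correlation $-r$, and put

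$$\Gamma_r(\mu,\nu)=\Pr[N_1\le\Phi^{-1}(\mu),\ N_2\le\Phi^{-1}(\nu)].$$

This is nondecreasing in $\mu$ and $\nu$, and positive when both are positive.

**Theorem of Dinur, Mossel and Regev** ([8, Theorem 3.1], extending [21]) *Suppose that the second largest absolute value of an eigenvalue of $K$ is $r<1$. For every $\varepsilon>0$ there are $\kappa>0$ and $L$, independent of $R$, with the following property. If $f,g:\Omega^R\to[0,1]$ satisfy $\min(I_i^{\le L}(f),I_i^{\le L}(g))<\kappa$ for all $i$, then*

$$\langle f,g\rangle_K\ge\Gamma_r(\mathbb Ef,\mathbb Eg)-\varepsilon.$$

Choose an odd integer $q\ge1/\eta$. Let $\Omega=\{-(q-1)/2,\dots,(q-1)/2\}$ and $\theta=1-1/q$. For $\beta\in\{\rho,1\}$ define

$$K_\beta(\omega,\omega')=\frac{1-\beta\,\mathrm{sgn}(\omega)\,\mathrm{sgn}(\omega')}{q},\qquad\text{with }\mathrm{sgn}(0)=0.$$

This matrix is symmetric and stochastic. Its eigenvalues are $1$, $-\beta\theta$, and $0$ with multiplicity $q-2$. In a $K_1$-pair, no coordinate is positive in both strings.

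**Proposition 3.2** *There are $\kappa>0$ and $L$, independent of $R$, such that every $f:\Omega^R\to[0,1]$ with $\max_iI_i^{\le L}(f)<\kappa$ has the following properties.*

*(i) If $\mathbb Ef\ge\eta$, and $g:\Omega^R\to[0,1]$ satisfies $\langle f,g\rangle_{K_1}=0$, then $\mathbb Eg<\eta$.*

*(ii) $2(\mathbb Ef-\langle f,f\rangle_{K_\rho})\le\sigma(\rho)+2\eta$.*

**Proof:** Apply the last theorem to $K_1$ with $\varepsilon=\Gamma_\theta(\eta,\eta)/2$, and to $K_\rho$ with $\varepsilon=\eta$. Keep the smaller $\kappa$ and the larger $L$. Part (i) is immediate.

For (ii), let $\mu=\mathbb Ef$ and $r=\rho\theta$. We may assume $0<\mu<1$. The left side is at most $2(\mu-\Gamma_r(\mu,\mu))+2\eta$. The first term is the probability that exactly one of $N_1,N_2$ is at most $t=\Phi^{-1}(\mu)$. Its derivative in $t$ is

$$2\Phi'(t)\left(1-2\Phi\Big(t\sqrt{\tfrac{1+r}{1-r}}\Big)\right).$$

So it is largest at $t=0$, where it equals $\arccos(-r)/\pi\le\sigma(\rho)$. ∎

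We can now build the instance. Set

$$\gamma=\min\Big\{\eta,\ \frac{\eta\kappa^2}{4L|W|(k+1)}\Big\},\tag{3.1}$$

and take a unique game from Proposition 3.1. The node set of $G$ is $T\cup(W\times Y\times\Omega^R)$. The nodes with first component $h$ form *block $h$*. For a constraint $e=(u,v,\pi)$ and $x\in\Omega^R$, let $[h,e,x]$ denote the node $(h,v,x')$ with $x'_{\pi(i)}=x_i$ for all $i$. There are three kinds of edges.

1. For each edge $th$ of $H$ with $t\in T$, join $t$ to all of block $h$, with weight 0.
2. For each edge $hh'$ of $H$ inside $W$, join $[h,e,x]$ to $[h',e',y]$ with weight 0 whenever $e,e'$ have the same $X$-node and $(x,y)$ is a possible value of a $K_1$-pair.
3. Draw $h$ according to $w$, and $u\in X$ from its marginal distribution. Draw two independent constraints $e,e'$ at $u$, and a $K_\rho$-pair $(x,y)$. Join $[h,e,x]$ to $[h,e',y]$. The weight of such an edge is the probability that this experiment produces it. Loops are discarded.

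The construction takes polynomial time. No node of $H$ is adjacent to two terminals, so $Z=\emptyset$. Sending block $h$ to $h$ shows that $G$ has pattern $H$. We have $c(E)\le1$, and $c(\delta(C))$ is the probability that exactly one of the two nodes drawn in item 3 lies in $C$.

**Proposition 3.3** *In the YES case, $\mathrm{opt}(G)\ge(1+\rho)/2-3\eta$.*

**Proof:** Let $\ell$ be the given labeling. Put

$$U=T\cup\{(h,v,x): v\text{ is perfect and }x_{\ell(v)}>0\},\qquad C=V\setminus U.$$

If $e=(u,v,\pi)$ and $v$ is perfect, then $[h,e,x]\in U$ exactly when $x_{\ell(u)}>0$. An edge of the second kind inside $U$ would thus require $x_{\ell(u)}>0$ and $y_{\ell(u)}>0$ in a $K_1$-pair. So there is no such edge.

If $G-C$ contained a path between two terminals, the inner nodes of a shortest such path would all lie in one block $h$. Then $h$ would be adjacent to two terminals in $H$. Hence $C$ is a separator.

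In a given coordinate of a $K_\rho$-pair, exactly one entry is positive with probability

$$\theta-\frac{\theta^2(1-\rho)}2\ \ge\ \theta\,\frac{1+\rho}2\ \ge\ \frac{1+\rho}2-\eta.$$

In item 3, the $Y$-nodes of $e$ and $e'$ are both perfect except with probability at most $2\gamma\le2\eta$. The bound follows. ∎

**Proposition 3.4** *In the NO case, $\mathrm{opt}(G)\le(1-\tau)\sigma(\rho)+5\eta$.*

**Proof:** Let $C$ be a separator and $U=V\setminus C$. For $t\in T$, let $A_t$ be the component of $G-C$ containing $t$. Let $\mathcal A$ consist of $U$ and the $k$ sets $A_t$. For $A\in\mathcal A$, $h\in W$, $u\in X$ and $v\in Y$, define

$$F^A_{v,h}(x)=\mathbf 1\big[(h,v,x)\in A\big],\qquad f^A_{u,h}(x)=\Pr_{e\text{ at }u}\big[[h,e,x]\in A\big].$$

Call $u$ *bad* if $I_i^{\le L}(f^A_{u,h})\ge\kappa$ for some $i$, $A$ and $h$, and *good* otherwise.

*Step 1: a random $u$ is bad with probability at most $\eta$.* For $v\in Y$, let $\Lambda(v)$ be the set of $j$ such that $I_j^{\le L}(F^A_{v,h})\ge\kappa/2$ for some $A$ and $h$. Then $|\Lambda(v)|\le2L|W|(k+1)/\kappa$.

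Let $u$ be bad, with witnesses $i,A,h$. Convexity gives

$$\mathbb E_{(u,v,\pi)\text{ at }u}\ I^{\le L}_{\pi(i)}(F^A_{v,h})\ge\kappa.$$

Influences are at most 1, so $\pi(i)\in\Lambda(v)$ with probability at least $\kappa/2$.

Label each bad $u$ by its witness $i$, and each $v$ by a uniform element of $\Lambda(v)$ if this set is nonempty. Choose the other labels arbitrarily. The expected value of this labeling is at least

$$\Pr[u\text{ is bad}]\cdot\frac{\kappa^2}{4L|W|(k+1)}.$$

It is also at most $\gamma$, so (3.1) proves the claim.

*Step 2: if $u$ is good, then $S_u=\{h\in W:\mathbb Ef^U_{u,h}<2\eta\}$ is a separator of $H$.* Otherwise $H$ contains a path $t,h_1,\dots,h_s,t'$ between distinct terminals with all $h_j\in W\setminus S_u$. Write $f_j=f^{A_t}_{u,h_j}$. We show by induction that $\mathbb Ef_j\ge\eta$.

All of block $h_1$ is adjacent to $t$. So $f_1=f^U_{u,h_1}$, which has mean at least $2\eta$.

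Suppose that $\mathbb Ef_j\ge\eta$ and $j<s$, and let $g=f^U_{u,h_{j+1}}-f_{j+1}$. This function takes values in $[0,1]$. Take independent constraints $e,e'$ at $u$ and a $K_1$-pair $(x,y)$. Then $\langle f_j,g\rangle_{K_1}$ is the probability that

$$[h_j,e,x]\in A_t\quad\text{and}\quad[h_{j+1},e',y]\in U\setminus A_t.$$

These two nodes are always adjacent, and $A_t$ is a component of $G[U]$. So the probability is zero. Proposition 3.2(i) gives $\mathbb Eg<\eta$, and hence $\mathbb Ef_{j+1}>2\eta-\eta=\eta$.

It follows that $A_t$ meets block $h_s$. All of that block is adjacent to $t'$, so $t'\in A_t$, a contradiction.

*Step 3: the weight of the cut.* Given $u$ and $h$, the pair drawn in item 3 is split by $C$ with probability $2(\mathbb Ef-\langle f,f\rangle_{K_\rho})$, where $f=f^U_{u,h}$. Let $u$ be good. This probability is at most $4\eta$ for $h\in S_u$. For the other $h$ it is at most $\sigma(\rho)+2\eta$, by Proposition 3.2(ii).

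Step 2 and (2.1) give $w(S_u)\ge\tau$. So the average over $h$ is at most $(1-\tau)\sigma(\rho)+4\eta$. By Step 1, the bad nodes add at most $\eta$. ∎

The zero-weight edges are essential to the construction. To obtain unit weights, we must make them few while keeping their ability to connect. We do this with pseudorandom graphs; see [6] for weight removal in unconstrained problems.

**Proposition 3.5** *From $G$ one can construct in polynomial time an integer $M$ and a simple graph $G'$, with unit weights and pattern $H$, such that $|\mathrm{opt}(G')/M-\mathrm{opt}(G)|\le5\eta$.*

**Proof:** Choose a prime $p$ of polynomial size with $\sqrt p>\max\{3|E|/\eta,\ 1/\eta^2\}$, and let $M=p^4$. Replace each nonterminal $v$ by a *cloud* $\{v\}\times\mathbb F_p^2$. Join each terminal to all nodes in the clouds of its neighbours.

For an edge $e=uv$ between nonterminals, choose a set $\Sigma_e\subseteq\mathbb F_p$ of size $s_e=1+\lfloor c_e(p-1)\rfloor$. Thus $1\le s_e\le p$ and $|s_e/p-c_e|\le1/p$. Join $(u,x,y)$ to $(v,x',y')$ when $xx'-y-y'\in\Sigma_e$. The resulting graph $G'$ has pattern $H$.

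Fix one element of $\Sigma_e$, and let $B$ be the corresponding $p^2\times p^2$ incidence matrix. Each row and each column has $p$ ones. Two distinct rows have one common 1 if their $x$-coordinates differ, and none otherwise. Hence $BB^{\top}=pI+J-I_p\otimes J_p$, where $J$ and $J_p$ are all-ones matrices. So $B$ has norm at most $\sqrt p$ on vectors orthogonal to the all-ones vector. Summing over $\Sigma_e$, the number of edges between subsets of densities $\xi$ and $\zeta$ in the two clouds is

$$s_ep^3\xi\zeta\quad\text{up to an error of at most }s_ep^{5/2}.\tag{3.2}$$

In particular, it is positive when $\xi,\zeta\ge\eta$.

If $C$ is a separator of $G$, the union of its clouds is a separator of $G'$. Edges at terminals have weight 0 in $G$, so this separator cuts at least $M(c(\delta(C))-|E|/p)$ edges. Thus $\mathrm{opt}(G')/M\ge\mathrm{opt}(G)-\eta$.

Conversely, let $C'$ be a separator of $G'$. Let $\xi_v$ be the fraction of the cloud of $v$ lying outside $C'$, and put $\xi_t=1$ for terminals. By (3.2), and since an edge at a terminal is replaced by only $p^2$ edges,

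$$\frac{|\delta(C')|}{M}\le\Delta+\frac{3|E|}{\sqrt p}\le\Delta+\eta,\qquad\text{where }\ \Delta=\sum_{uv\in E}c_{uv}\big(\xi_u(1-\xi_v)+\xi_v(1-\xi_u)\big).$$

The set $S=\{v:\xi_v<2\eta\}$ is a separator of $G$. Indeed, suppose that $t,v_1,\dots,v_s,t'$ is a path between terminals in $G-S$ with no inner terminal. Let $A$ be the component of $t$ in $G'-C'$. It has density at least $2\eta$ in the cloud of $v_1$. If it has density at least $\eta$ in the cloud of $v_j$, then by (3.2) the nodes outside $C'\cup A$ have density less than $\eta$ in the next cloud. So $A$ has density more than $\eta$ there. Thus $A$ meets the cloud of $v_s$ and contains $t'$, a contradiction.

Put each node $v$ into a set $C_1$ independently with probability $1-\xi_v$. Then $\mathbb E\,c(\delta(C_1))=\Delta$, and $C_1\cup S$ is a separator. An edge of $\delta(C_1)$ is missing from $\delta(C_1\cup S)$ only if one of its ends lies in $S\setminus C_1$. This has probability at most $4\eta$. Since $c(E)\le1$, we get $\mathrm{opt}(G)\ge\Delta-4\eta\ge|\delta(C')|/M-5\eta$. ∎

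We can now combine these propositions. The hardness assertions in the next two statements use the Unique Games Theorem.

**Theorem 3.6** *For every fixed pattern $H$, the maximum cut separator problem on instances with pattern $H$ has threshold $\alpha(1-\tau(H))$. In particular, for fixed $k\ge2$ and $d\ge3$, the instances with $k$ terminals and $d(G)\ge d$ have threshold $\alpha(1-\tau_{k,d})$. The thresholds are the same for nonnegative weights and for simple graphs with unit weights.*

**Proof:** Proposition 2.2 gives the algorithm. By Propositions 3.1 and 3.3–3.5, it is NP-hard to distinguish

$$\frac{\mathrm{opt}(G')}{M}\ge\frac{1+\rho}2-8\eta\qquad\text{from}\qquad\frac{\mathrm{opt}(G')}{M}\le(1-\tau)\sigma(\rho)+10\eta.$$

Take $\rho$ close to the minimizer in (1.1) and $\eta$ small. The ratio of the second bound to the first is then arbitrarily close to $\alpha(1-\tau)$. The statement about $k$ and $d$ follows from Proposition 2.3. ∎

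Every instance has $d(G)\ge3$, so the unrestricted problem has threshold $\alpha/k$. For the cut separators of [4, 5], this is $\alpha/2$.

Taking $\rho$ close to 1 in Propositions 3.3 and 3.4 gives a further contrast. With two terminals, even if some cut separator has weight at least $(1-\varepsilon)c(E)$, it is NP-hard to find one of weight $(1/2+\varepsilon)c(E)$. For ordinary cuts, the same promise yields weight $(1-O(\sqrt\varepsilon))c(E)$ in polynomial time [10].

Finally, let $D$ be a graph on $T$ with at least one edge. In the *$D$-separator problem*, a set $C\subseteq V\setminus T$ is feasible if the ends of each edge of $D$ lie in different components of $G-C$. We again maximize $c(\delta(C))$. Terminals may now be adjacent in $G$, provided that a feasible set exists.

A partition of $T$ into stable sets of $D$ is *complete* if $D$ has an edge between any two classes. The *achromatic number* $\psi(D)$ is the largest number of classes in a complete partition.

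**Corollary 3.7** *For every fixed $D$, the $D$-separator problem has threshold $\alpha/\psi(D)$.*

**Proof:** Consider each complete partition such that no edge of $G$ joins two different classes. Identify each class to a single terminal, deleting loops and adding the weights of parallel edges. This gives an instance with at most $\psi(D)$ terminals. Its separators are feasible for $D$ and have the same weight in $G$. Run the algorithm of Section 2 on all these instances, and keep the best result.

Let $C^*$ be optimal for $D$. The components of $G-C^*$ partition $T$ into stable sets of $D$. Merge two classes as long as their union is stable. The final partition is complete, and $C^*$ is a separator of the corresponding instance. This proves the guarantee.

For hardness, take an instance with terminals $t_1,\dots,t_{\psi(D)}$ and a complete partition $T_1,\dots,T_{\psi(D)}$ of the nodes of $D$. Identify $t_i$ with one member of $T_i$, and attach the other members to $t_i$ as leaves. The feasible sets for $D$ are exactly the original separators, with the same weights. Theorem 3.6 applies. ∎

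For example, with $r$ disjoint terminal pairs the threshold is $\alpha/j$, where $j$ is the largest integer such that $\binom j2\le r$.

## 4 Planar graphs and linear formulations

In this section $T=\{a,b\}$, $N$ is the number of nodes, and unique games are not used. An *extended formulation* of a polytope is a linear system whose solution set projects onto it. Its *size* is the number of inequalities.

Consider a formula in conjunctive normal form with variables $x_1,\dots,x_n$ and $m\ge1$ clauses, none containing two opposite literals. We draw a graph $G$ with straight edges as follows.

- The *comb* consists of the vertical path through the integer points from $a=(0,-2)$ to $b=(0,2n+2)$, and of the horizontal paths $(0,2i),(1,2i),\dots,(2m,2i)$ for $0\le i\le n$. For $j\in[m]$, write $r_{ij}=(2j,2i)$.
- For $i\in[n]$, *wire $i$* is the path $u_{i1},\bar u_{i1},\dots,u_{im},\bar u_{im}$, where $u_{ij}=(2j-\frac12,2i-1)$ and $\bar u_{ij}=(2j+\frac12,2i-1)$.
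- For $j\in[m]$, *column $j$* has the edges $ar_{0j}$ and $r_{nj}b$. It also joins $u_{ij}$ to $r_{i-1,j}$ and $r_{ij}$, unless clause $j$ contains $\neg x_i$. It joins $\bar u_{ij}$ to the same two nodes, unless clause $j$ contains $x_i$.

No two edges cross, and $N=O(nm)$. Let $F_0$ be the set of edges of the comb and the wires.

**Proposition 4.1** *The separators $C$ with $F_0\subseteq\delta(C)$ are in bijection with the satisfying assignments of the formula. The assignment is an affine function of $z^{\delta(C)}$.*

**Proof:** A set $C\subseteq V\setminus\{a,b\}$ cuts all of $F_0$ exactly when two conditions hold. Its comb nodes are those of odd coordinate sum. Its nodes on each wire $i$ are either all the $u_{ij}$, in which case we declare $x_i$ true, or all the $\bar u_{ij}$, in which case we declare $x_i$ false. These sets therefore correspond to the $2^n$ assignments, and they contain no node $r_{ij}$.

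For such a set, $G-C$ has no edge of $F_0$. So a path from $a$ to $b$ in $G-C$ must run along a single column $j$. It can pass from $r_{i-1,j}$ to $r_{ij}$ exactly when the node of $\{u_{ij},\bar u_{ij}\}$ outside $C$ is joined to them. By construction, this fails exactly when the value of $x_i$ satisfies clause $j$. Hence $C$ is a separator if and only if every clause is satisfied.

For each $i$, at least one of the edges $u_{i1}r_{i1}$ and $\bar u_{i1}r_{i1}$ exists. Its coordinate in $z^{\delta(C)}$ is $x_i$ or $1-x_i$, respectively. ∎

The positive results use the three-label formulation of [4] and a standard treewidth construction (see [17]).

**Proposition 4.2** *Given a tree decomposition of width $\omega$, a maximum cut separator can be found in time $3^\omega$ times a polynomial. The polytope $Q_{ab}(G)$ has an extended formulation of size at most $3^{\omega+1}N$.*

**Proof:** The separators are the zero sets of the labelings $y:V\to\{-1,0,1\}$ with $y_a=1$, $y_b=-1$ and $|y_u-y_v|\le1$ on every edge. The incidence vector is $z_{uv}=|y_u-y_v|$. Dynamic programming over the labelings of the bags gives the algorithm.

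We may assume that there are at most $N$ bags. Introduce one nonnegative variable for each bag and each labeling of it that satisfies the constraints inside the bag. Require these variables to form a probability distribution on each bag, and require adjacent bags to induce the same distribution on their intersection. Sampling bag by bag from a root turns any solution into a distribution on feasible labelings of $V$ with these marginals. So the linear map $z_{uv}=\mathbb E|y_u-y_v|$ sends the solution set onto $Q_{ab}(G)$. ∎

**Theorem 4.3** *Let $\mathcal G$ be a minor-closed class of graphs. Consider the maximum cut separator problem on $\mathcal G$, with two terminals and nonnegative weights.*

*(i) If $\mathcal G$ omits some planar graph, the problem is solvable in polynomial time, and $Q_{ab}(G)$ has an extended formulation of size $O(N)$.*

*(ii) If $\mathcal G$ contains all planar graphs, the problem is NP-hard, even for unit weights. For infinitely many planar instances, every extended formulation of $Q_{ab}(G)$ has size $2^{\Omega(\sqrt N/\log N)}$.*

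*(iii) If $\mathcal G$ omits some graph, the problem has a polynomial time approximation scheme.*

**Proof:** (i) Such a class has bounded treewidth [23], so Proposition 4.2 applies.

(ii) In the graph of Proposition 4.1, replace each edge of $F_0$ by $M=|E\setminus F_0|+1$ internally disjoint paths of length 3. The graph stays planar. A satisfying assignment gives a separator that cuts all $3M|F_0|$ new edges.

Conversely, suppose that a separator cuts at least $3M|F_0|$ edges. If the ends of some edge of $F_0$ were on the same side, at least $M$ new edges would be uncut. The $M-1$ column edges could not make up for them. So the restriction to the old nodes cuts all of $F_0$. It is a separator of the old graph, because the column edges were kept. By Proposition 4.1, the formula is satisfiable.

For the lower bound, we pass to a face and project, as in [1]. Göös, Jain and Watson [11] give $n$-node graphs of bounded degree whose stable set polytopes need extended formulations of size $2^{\Omega(n/\log n)}$. Take one clause $\neg x_i\vee\neg x_j$ for each edge $ij$ of such a graph. Then $N=O(n^2)$. By Proposition 4.1, the face $z(F_0)=|F_0|$ of $Q_{ab}(G)$ maps affinely onto the stable set polytope. Taking faces and affine images does not increase the size needed, so the bound follows.

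(iii) We use Baker's shifting method [2]. By [7], for every $s\ge2$ the nodes of a graph in $\mathcal G$ can be partitioned in polynomial time into $V_1,\dots,V_s$ so that each $G-V_i$ has treewidth $O(s)$. The constant depends only on $\mathcal G$.

Let $S_i=V_i\setminus\{a,b\}$. Then $G-S_i$ also has treewidth $O(s)$. The best separator containing $S_i$ can be found by running the dynamic program of Proposition 4.2 on $G-S_i$, where an edge $uv$ with $u\notin S_i$ and $v\in S_i$ contributes $c_{uv}|y_u|$.

If $C^*$ is optimal, each $C^*\cup S_i$ is a separator. An edge of $\delta(C^*)$ is missing from $\delta(C^*\cup S_i)$ for at most one $i$. So the best of the $s$ solutions has weight at least $(1-1/s)\,\mathrm{opt}(G)$. ∎

Planar graphs have treewidth $O(\sqrt N)$. By Proposition 4.2, the exponent in (ii) is therefore tight up to the logarithmic factor.

## 5 Conclusion

Given the Unique Games Theorem, separating the terminals multiplies the threshold of maximum cut by exactly $1-\tau(H)$. Here $1/\tau(H)$ is the fractional packing number of separators of the pattern. In the worst case, no polynomial time method improves on rounding the ordinary relaxation and repairing the result afterwards, unless P = NP.

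Our hard instances in Section 3 have unbounded degree and need not be bipartite. We have not determined the thresholds for bounded degree or for bipartite graphs. The same is true when the sizes of $C$ or of the components are restricted. It also remains to remove the logarithmic factor in Theorem 4.3(ii).
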